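# One Coreset for Every Convex Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data source that reports a coreset before the learning task is known needs that coreset to be accurate for many cost functions at once. The known guarantee for clustering centers depends on a Lipschitz constant, the diameter of the data, and a positive lower bound on the cost. We show that convexity can replace all three. Every set of $n\ge2$ points in $\mathbb R^d$ has a soft clustering into $(C/\epsilon)^{d/2}\log n$ clusters whose centroids bound every convex loss from below, and bound it from above after an outward move of relative size $\epsilon$. Consequently, the same centroids have relative error $2\epsilon$ for every norm of every affine residual, aggregated by the sum, the maximum, or any other symmetric norm. A matching lower bound shows that the size is optimal in $n$, $d$ and $\epsilon$ jointly, up to the absolute constant $C$. Summaries from different nodes merge without loss. In fixed dimension, a polynomial-time algorithm attains the optimal size up to a logarithmic factor.

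## I. Introduction

When sensors send summaries to a server, every new summary costs bandwidth and energy. The server often trains several models, some of them chosen after the data were collected. It is therefore valuable to have one summary that serves them all.

Lu et al. [1] posed this problem and proposed weighted $k$-clustering centers as the summary. They proved that these centers preserve both the sum and the maximum of every $\rho$-Lipschitz cost that is at least 1. Their argument puts every point within $\epsilon/\rho$ of a center, which can require on the order of $(\rho\Delta/\epsilon)^d$ centers for data of diameter $\Delta$. They also observed that centroids perform far better than this bound predicts.

That argument does not use the fact that centroids are averages. By Jensen's inequality, centroids underestimate every loss that is convex in the data point. Such losses include those of minimum enclosing ball (MEB), principal component analysis (PCA), linear regression and, within each class, support vector machines (SVM). We ask how many centroids are needed to reverse Jensen's inequality approximately, for all convex functions simultaneously, and we determine the answer.

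### A. Related Work

Most coresets are built for one loss. Examples close to our setting are the near-convex losses of [4] and the $\ell_p$ and SVM summaries in fixed dimension of [5]. Simultaneous guarantees are known for powers of a fixed metric [2] and for ordered weighted Euclidean $k$-clustering [3]. The latter coreset has size $\epsilon^{-d-O(1)}k^2\log^2n$ in fixed dimension, against a lower bound of $\Omega(\log n)$. For $k=1$ we obtain $\epsilon^{-d/2}\log n$, while also allowing every norm and every affine residual.

For the maximum cost alone, our question is the approximation of a convex body by a polytope. The exponent $(d-1)/2$ is due to Dudley [6] and Bronshtein and Ivanov [7], and it underlies $\epsilon$-kernels [8]. Naszódi, Nazarov and Ryabogin [9] obtained the constant $C^d$. Our theorem is a counterpart of these results for measures: it must preserve how mass is distributed, and not only its convex hull.

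Jourdain and Pagès [10] place a measure between a primal and a dual quantization [11] in the convex order, and measure the error by Euclidean displacement. The exponent $d/2$ is familiar from Bronshtein's entropy bound [12] for Lipschitz convex functions on a bounded domain. These results concern absolute error at a fixed scale. Our guarantee is affine invariant and assumes no regularity of the data or the convex loss.

### B. Summary of Contributions

1. We construct one summary that bounds every convex loss from both sides (Theorem III.1). It has small relative error for all norm costs and all symmetric aggregations (Corollary III.1).
2. The optimal size comes from a fixed-point argument. We also give a polynomial-time construction in fixed dimension that loses one logarithm (Theorem III.2).
3. We show that local summaries can be merged without coordination, and that they can support $k$-means as well (Theorem IV.1).
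4. We prove a matching lower bound on the number of points. The same quantity bounds from below the number of bits in any summary (Theorem V.1).

**Roadmap.** Section II gives definitions and tools. Sections III and IV treat the centralized and distributed settings. Section V proves the lower bound, and Section VI concludes. Supporting proofs are in the appendices.

## II. Background

### A. Coreset and Machine Learning

Let $P\subset\mathbb R^d$ be finite, with weights $w_p>0$ of total $W$. Put $n=W/w_{\min}$, which is the number of points when the weights are equal. Write $P[f]=\sum_pw_pf(p)$, and likewise for other weighted sets. Throughout, $0<\epsilon\le1$, and $C$ denotes an absolute constant whose value may change.

A *norm cost* is a function $g(p)=\|A(p)\|$, where $A$ is an affine map and $\|\cdot\|$ is a seminorm. Both may depend arbitrarily on the model.

For a weighted set $S$ of total weight $W$, let $g_S^*$ be the nonincreasing rearrangement of the values of $g$ on $[0,W]$. An *aggregation* is a functional
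$$\Phi_S(g)=\sup_{v\in\mathcal V}\int_0^W v(t)\,g_S^*(t)\,dt,$$
where $\mathcal V$ is a family of bounded, nonnegative, nonincreasing functions with uniformly bounded integrals. Examples are the sum, the maximum, the $\ell_z$ norms, and $\mathrm{Top}_k(g)=\int_0^kg^*_S$. For unit weights, every monotone symmetric norm is an aggregation.

### B. Convex Order and Brackets

Write $S\preceq P$ if $S[f]\le P[f]$ for every convex $f:\mathbb R^d\to\mathbb R$. This forces equal total weights and equal means.

**Definition II.1.** An *$\epsilon$-bracket* of size $N$ for $P$ consists of weights $u_j>0$ and points $a_j,b_j$, $j\in[N]$, with the following property. The sets
$$S^-=\{a_j\},\qquad S^0=\{b_j\},\qquad S^+=\{a_j+\epsilon(a_j-b_j)\},$$
each carrying the weights $u_j$, satisfy
$$S^-\preceq P\preceq S^+\qquad\text{and}\qquad S^0\preceq P.$$

The first condition certifies a lower and an upper bound for every convex loss. The second makes the move from $S^-$ to $S^+$ small, relative to the spread of $P$, in every norm at once.

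### C. Tools

We use three published results.

**(T1) Ky Fan's inequality [13].** Let $Z$ be a nonempty compact convex subset of a normed space. Let $\psi:Z\times Z\to\mathbb R$ be continuous in its first argument and affine in its second. Then some $\zeta^*\in Z$ satisfies $\sup_\zeta\psi(\zeta^*,\zeta)\le\sup_\zeta\psi(\zeta,\zeta)$.

**(T2) Milman's ellipsoid [14].** Every symmetric convex body $A\subset\mathbb R^k$ admits a centered ellipsoid $E$ such that $C^k$ translates of $E$ cover $A$, and $C^k$ translates of the polar $E^\circ$ cover $A^\circ$.

**(T3) Nets [15].** Intersections of $k$ halfspaces in $\mathbb R^d$ have VC dimension $\nu=O(dk\log 2k)$. Given any probability measure, $O((\nu/\delta)\log(2/\delta))$ independent samples meet every such intersection of measure at least $\delta$, with probability at least $1/2$.

## III. Robust Coreset Construction

### A. Motivating Example

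Let $P=\{(i,\pm\xi):i\in[n/2]\}$ with $\xi$ tiny. For $k\le n/2$, the optimal $k$-means centers lie on the horizontal axis. Their PCA cost for that axis is zero, while the cost of $P$ is positive. Thus even $n/2$ Euclidean centers give no relative guarantee. The shapes of the clusters must be derived from the data.

### B. Brackets of Optimal Size

*Sketch of analysis:* We round each point, without bias, to a small set $Q$. Rounding raises every convex loss. We want the rise to be no larger than the one caused by moving pairs of data points apart by an $\epsilon$ fraction.

1. A convex function $f$ assigns to each point a neighborhood on which $f$ is nearly affine. There is one $f$ whose neighborhoods are affordable for *all* convex functions (Lemma III.1).
2. Because these neighborhoods come from a single function, they fit into few convex bodies of comparable volume (Lemma III.2).
3. A few points in each body suffice for rounding (Lemma III.3), and duality turns the rounding into a bracket (Lemma III.4).

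*Complete analysis:* Put $r(p,p')=p+\epsilon(p-p')$. Fix a cube $B$ whose interior contains all these points, including $P$. For convex $f$, define
$$c_f(p,p')=f(r(p,p'))+f(r(p',p))-f(p)-f(p'),$$
$$\beta(f)=\min\Big\{\sum_pw_pt_p:\ t\ge0,\ \ t_p+t_{p'}\ge c_f(p,p')\ \ \forall p,p'\in P\Big\},$$
$$D_f(p,z)=\tfrac12\big(f(p+z)+f(p-z)\big)-f(p).$$
We call $\beta(f)$ the *budget* of $f$. The function $D_f(p,\cdot)$ is convex, even and nonnegative, and it vanishes at $0$. If $v$ is a subgradient of $f$ at $p$, then
$$f(p+z)\le f(p)+\langle v,z\rangle+2D_f(p,z).\tag{1}$$

For $\tau>0$, the neighborhood of $p$ is the translate by $p$ of the symmetric convex body
$$M_f(p,\tau)=\{z:\ p\pm z\in B,\ D_f(p,z)\le\tau\}.$$
This is a functional form of the Macbeath regions used in polytope approximation [16]. The next four lemmas are proved in Appendix A.

**Lemma III.1.** For every $\eta>0$ there are a continuous convex $f$ on $B$ and numbers $\tau_p\ge\tau_0>0$ such that:

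(i) $c_f(p,p')\le\tau_p+\tau_{p'}$ for all $p,p'$, and $\sum_pw_p\tau_p\le2W\tau_0$;

(ii) every 1-Lipschitz convex $g$ on $B$ satisfies $\sum_pw_p\alpha_p(g)\le2\beta(g)+\eta W$, where $\alpha_p(g)$ is the average of $D_g(p,\cdot)$ over $M_f(p,\tau_p)$.

**Lemma III.2.** Let $f$ be continuous and convex on $B$, and let $\tau>0$. Suppose $c_f(p,p')\le2\tau$ for all $p,p'$ in a subset $P'\subseteq P$. Then there are at most $(C/\epsilon)^{d/2}$ convex bodies $U\subseteq B$ such that, for each $p\in P'$, one of them satisfies
$$p+M_f(p,\tau)\subseteq U,\qquad \operatorname{vol}M_f(p,\tau)\ge e^{-51d}\operatorname{vol}U.$$

**Lemma III.3.** For $0<\kappa\le1$, every convex body $U$ contains a set of at most $(C/\kappa)^{2d}$ points that meets every convex $L\subseteq U$ with $\operatorname{vol}L\ge\kappa^d\operatorname{vol}U$.

For a finite nonempty set $Q$, let $\mathrm{LP}(Q)$ be the following system in nonnegative variables $x_{pq}$ and $y_{qpp'}$:
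$$\sum_qx_{pq}\,(1,q)=w_p\,(1,p)\qquad(p\in P),\tag{2}$$
$$\sum_{p,p'}y_{qpp'}\,(1,r(p,p'))=\sum_px_{pq}\,(1,q)\qquad(q\in Q),\tag{3}$$
$$\sum_{q,p'}y_{qpp'}=\sum_{q,p'}y_{qp'p}=w_p\qquad(p\in P).\tag{4}$$

**Lemma III.4.** If $\mathrm{LP}(Q)$ is feasible, then $P$ has an $\epsilon$-bracket of size at most $|Q|$, in which $S^-$ consists of the centroids of a soft clustering of $P$. Moreover, some reweighted subset $S\subseteq P$ of size at most $(d+2)|Q|$ satisfies $S^-\preceq S\preceq S^+$.

If $\mathrm{LP}(Q)$ is infeasible, a dual solution gives a maximum $f$ of $|Q|$ affine functions, and affine functions $\ell_p$, such that
$$\ell_p\le f\ \text{ on }Q,\qquad \sum_pw_p\gamma_p>\beta(f),\quad\text{where }\gamma_p=\ell_p(p)-f(p).\tag{5}$$

To combine the lemmas, define for $s\ge2$
$$h_s(g,p,Q)=\min\big\{\tau\ge0:\ p\in\operatorname{conv}\{q\in Q:D_g(p,s(q-p))\le\tau\}\big\},$$
with $\min\emptyset=\infty$. Call $Q$ *$s$-affordable* if $\sum_pw_ph_s(g,p,Q)\le\beta(g)$ for every convex $g:\mathbb R^d\to\mathbb R$.

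**Lemma III.5.** There is an $s$-affordable set $Q\subset B$ of size $O(m\log(2+n/m))$, where $m=(C_s/\epsilon)^{d/2}$ and $C_s$ depends only on $s$.

*Proof.* Fix $\eta>0$. Take $f$ and $\tau_p$ from Lemma III.1, and write $M_p=M_f(p,\tau_p)$. Let level $j$ consist of the points with $2^j\tau_0\le\tau_p<2^{j+1}\tau_0$.

Lemma III.2 applies to level $j$ with $\tau=2^{j+1}\tau_0$, and on this level
$$\tfrac12M_f(p,\tau)\subseteq M_p\subseteq M_f(p,\tau).$$
Apply Lemma III.3 to each resulting body, with $\kappa=e^{-51}/(32s)$. For a suitable $C_s$ this gives at most $m$ points. For each $p$ in the level, they meet every convex subset of $p+M_p$ of volume at least $\frac14(4s)^{-d}\operatorname{vol}M_p$.

Let $Q_\eta$ contain these points for all $j<J=\lceil\log_2(2+n/m)\rceil$, together with all data points in higher levels. By Markov's inequality the latter have weight at most $2^{1-J}W$, so there are at most $2m$ of them. Hence $|Q_\eta|\le(J+2)m$.

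Let $g$ be convex on $\mathbb R^d$ and 1-Lipschitz on $B$. Points in higher levels have $h_s=0$. For any other $p$, consider
$$L=\{z\in M_p:D_g(p,z)\le2\alpha_p(g)\}.$$
This set is symmetric and convex, and it has at least half the volume of $M_p$. Therefore $Q_\eta-p$ meets $H\cap L/(4s)$ for every open halfspace $H$ whose boundary contains $0$. By separation, $0$ lies in the convex hull of $(Q_\eta-p)\cap L/(4s)$.

Each $z\in L/(4s)$ satisfies $D_g(p,sz)\le\frac14D_g(p,4sz)\le\alpha_p(g)/2$. Thus
$$\sum_pw_ph_s(g,p,Q_\eta)\le\beta(g)+\eta W/2.$$

Regard the sets $Q_\eta$ as tuples in $B$ of a common length, and let $Q$ be a subsequential limit as $\eta\to0$. The function $h_s$ is lower semicontinuous in the tuple, because membership of $p$ in the convex hull of a given subtuple is a closed condition. So the inequality holds for $Q$ with $\eta=0$. Finally, every convex function on $\mathbb R^d$ is Lipschitz on $B$, and both sides are positively homogeneous in $g$. ∎

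**Theorem III.1.** There is an absolute constant $C$ such that every weighted set $P\subset\mathbb R^d$ has an $\epsilon$-bracket of size
$$N=O\big(m\log(2+n/m)\big),\qquad m=(C/\epsilon)^{d/2}.$$
Its lower set $S^-$ consists of the centroids of a soft clustering of $P$. There is also a reweighted subset $S\subseteq P$ of size $O(dm\log(2+n/m))$ with $S^-\preceq S\preceq S^+$.

*Proof.* Take a 2-affordable $Q$ from Lemma III.5. By Lemma III.4, it suffices to show that $\mathrm{LP}(Q)$ is feasible.

Otherwise, take $f$ and $\ell_p$ as in (5). Write $p=\sum_q\lambda_qq$ as a convex combination of points of $Q$ with $D_f(p,2(q-p))\le h_2(f,p,Q)$. Since $2D_f(p,z)\le D_f(p,2z)$, inequality (1) gives
$$\ell_p(p)=\sum_q\lambda_q\ell_p(q)\le\sum_q\lambda_qf(q)\le f(p)+h_2(f,p,Q).$$
Hence $\sum_pw_p\gamma_p\le\beta(f)$, contradicting (5). ∎

### C. Guarantees for Machine Learning

**Corollary III.1.** For every $\epsilon$-bracket, every norm cost $g$ and every aggregation $\Phi$,
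$$(1-2\epsilon)\Phi_P(g)\le\Phi_{S^-}(g)\le\Phi_P(g)\le\Phi_{S^+}(g)\le(1+2\epsilon)\Phi_P(g).$$
The subset $S$ of Theorem III.1 also has relative error at most $2\epsilon$.

*Proof.* On a weighted set $S$ we have $\mathrm{Top}_k(g)=\min_t\{kt+S[(g-t)_+]\}$. Hence $\mathrm{Top}_k$ is monotone and sublinear in the values of $g$, and it is monotone under $\preceq$ when $g$ is convex. Each $v\in\mathcal V$ is a positive mixture of indicators of intervals $[0,k]$, so $\Phi$ inherits these properties.

The triangle inequality gives $g(a_j+\epsilon(a_j-b_j))\le(1+\epsilon)g(a_j)+\epsilon g(b_j)$. Therefore
$$\Phi_{S^-}\le\Phi_P\le\Phi_{S^+}\le(1+\epsilon)\Phi_{S^-}+\epsilon\Phi_{S^0}\le(1+\epsilon)\Phi_{S^-}+\epsilon\Phi_P.$$
Both outer bounds follow, and $\Phi_S$ lies between $\Phi_{S^-}$ and $\Phi_{S^+}$. ∎

Thus the same centroids serve MEB in every norm, PCA of every rank, and linear regression under every symmetric norm.

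**Corollary III.2.** Let $f$ be convex, with $|f(p)-f(p')|\le\|p-p'\|$ on $\mathbb R^d$ for some seminorm. Then the interval $[S^-[f],S^+[f]]$ contains $P[f]$ and has length at most
$$2\epsilon\min_o\sum_pw_p\|p-o\|.$$

*Proof.* The length is at most $\epsilon\sum_ju_j(\|a_j-o\|+\|b_j-o\|)$. Now use $S^-\preceq P$ and $S^0\preceq P$. ∎

*Remark:* For SVM and logistic regression with coefficient vector $x$, summarize each class separately and use the seminorm $|\langle x,\cdot\rangle|$. The error is at most $2\epsilon$ times the total absolute deviation of the margins within classes. The analysis in [1] gives no bound for SVM, where its Lipschitz constant is infinite.

*Remark:* The point $(a_j+\epsilon(a_j-b_j))/(1+2\epsilon)$ is a convex combination of $a_j$ and $-b_j$. So if the weighted set $P$ is symmetric about $0$, then $T=S^+/(1+2\epsilon)$ satisfies
$$T\preceq P\preceq(1+2\epsilon)T.$$
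This has the form of the polytope approximation theorem, with inclusion replaced by the convex order.

### D. Coreset Construction Algorithm

Lemma III.1 is not constructive. However, once a small affordable set is known to exist, the reweighting method of Brönnimann and Goodrich [17] can be adapted to search for a bracket.

Work in the affine hull of $P$. Map a simplex of maximum volume with vertices in $P$ to $\operatorname{conv}\{0,e_1,\dots,e_d\}$. Then $P\subset[-1,1]^d$, and we take $B=[-4,4]^d$. Let $\Gamma$ be the grid in $B$ of spacing $1/\lceil48d^2n/\epsilon^2\rceil$. Let $N^*$ be $2^d$ times the bound of Lemma III.5 for $s=16d$, and put $\delta=1/(16N^*)$.

**Algorithm 1: Convex Bracket Construction**

Give every point of $\Gamma$ mass 1, and repeat:

1. Draw a set $Q$ of $O_d(N^*\log N^*)$ independent samples from $\Gamma$, proportionally to mass.
2. If $\mathrm{LP}(Q)$ is feasible, return its bracket. Otherwise obtain $f,\ell_p,\gamma_p$ as in (5).
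3. Draw $p\in P$ proportionally to $w_p\max(\gamma_p,0)$, and take a subgradient $v$ of $f$ at $p$.
4. Form $Y=\{d(q-p):q\in\Gamma,\ D_f(p,d(q-p))\le\gamma_p/4\}$. Choose from $Y$ a basis $z_1,\dots,z_k$ of its span that has maximum volume. Put $X=\operatorname{conv}\{0,\pm z_1,\dots,\pm z_k\}$.
5. Let $R=\{q\in\Gamma\cap(p+X):\langle\nabla\ell_p-v,q-p\rangle\ge0\}$. If $R$ carries at most a $\delta$ fraction of the mass, double the mass of each point of $R$.

**Theorem III.2.** Fix $d$, and let $N$ be the size bound of Theorem III.1. On rational input, Algorithm 1 returns an $\epsilon$-bracket of size $O_d(N\log 2N)$. Its expected running time is polynomial in $n$, $1/\epsilon$ and the input length.

The proof is in Appendix B.

## IV. Distributed Coreset Construction

Suppose that $P$ is divided into parts $P_1,\dots,P_l$. A part may be the data of one node, or one class or cluster within a node. Each node reports an $\epsilon$-bracket for each of its parts, and the server takes the union.

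**Communication overhead:** The protocol has one round and sends $O(dlm\log(2+n/m))$ scalars. The server sends nothing.

**Quality of coreset:** Let $V_1$ be the sum of the optimal Euclidean 1-median costs of the parts, and $V_2$ the sum of their optimal 1-means costs.

**Theorem IV.1.** The union is an $\epsilon$-bracket for $P$. In addition:

(a) If $f$ is a difference of two $\rho$-Lipschitz convex functions, then $|P[f]-S^-[f]|\le2\epsilon\rho V_1$.

(b) If $\varphi(p)=\operatorname{dist}(p,x)^2$ for a finite set $x$, then $|P[\varphi]-S^-[\varphi]|\le\epsilon P[\varphi]+24\epsilon V_2$.

*Proof.* The inequalities of Definition II.1 add over the parts. By Corollary III.2, each convex term in (a) is underestimated by an amount in $[0,2\epsilon\rho V_1]$. This proves (a).

For (b), let $e_i$ be the squared distance to the mean of $P_i$. Corollary III.1 gives
$$S_i^-[e_i]\ge(1-4\epsilon)P_i[e_i],\qquad S_i^+[e_i]\le(1+8\epsilon)P_i[e_i].$$
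The function $e_i-\varphi$ is a maximum of affine functions. Applying $S_i^-\preceq P_i\preceq S_i^+$ to it and summing over $i$ yields
$$P[\varphi]\le S^-[\varphi]+4\epsilon V_2,\qquad S^+[\varphi]\le P[\varphi]+8\epsilon V_2.$$
Also, $\sum_ju_j|a_j-b_j|^2\le2\sum_i(S_i^-[e_i]+S_i^0[e_i])\le4V_2$. Since $\sqrt\varphi$ is 1-Lipschitz,
$$S^-[\varphi]\le(1+\epsilon)S^+[\varphi]+(1+1/\epsilon)\,4\epsilon^2V_2\le(1+\epsilon)P[\varphi]+24\epsilon V_2.\qquad∎$$

*Remark:* Bound (a) has the form of the distributed guarantee in [1], but it is deterministic and does not involve the dimension of the model class. For (b), let each node split its data by a constant-factor $k$-means solution. Then $V_2$ is at most a constant times the optimal global $k$-means cost, so the same summary is an $O(\epsilon)$-coreset for $k$-means.

## V. Performance Limits

The size in Theorem III.1 is necessary even for a special case of Corollary III.1.

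**Theorem V.1.** Let $c=10^{-7}$, $\epsilon\le c$, $m=\lceil(c/\epsilon)^{d/2}\rceil$, and let $n\ge m$ be an integer. Consider approximating $\mathrm{Top}_k(g)$ within a factor $1\pm\epsilon$, for all $k$ and all norm costs $g$, on multisets of $n$ unit-weight points in $\mathbb R^d$.

(a) For some multiset, every coreset needs $\Omega(m\log(2+n/m))$ points, wherever these points are placed.

(b) Any encoding that provides these approximations needs $\Omega(m\log(2+n/m))$ bits in the worst case.

*Proof.* By volume, the ball of radius $1/2$ around $\frac32e_1$ contains at least $(400\sqrt\epsilon)^{-d}\ge2m$ points at mutual distance at least $200\sqrt\epsilon$. Choose $2m$ of them, call them sites, and pair them up.

Let $L$ be the largest integer with $m(16^L-1)/15\le n$, so that $L=\Omega(\log(2+n/m))$. A dataset selects one site $x$ from each pair at each level $j=0,\dots,L-1$. It places $\mu_j=16^{L-1-j}$ points at $8^jx$. All remaining points are at the origin.

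Put $\gamma=120\epsilon$ and $\hat x=(x,1)/|(x,1)|$. For a set $I$ of sites, define the norm costs
$$g_j(q)=|(8^{-j}q,1)|,\qquad g_{j,I}(q)=\max\Big\{g_j(q),\ (1+\gamma)\max_{x\in I}\big|\langle(8^{-j}q,1),\hat x\rangle\big|\Big\}.$$
Let $\Omega_{j,x}$ be the set of $q$ for which the angle between $(8^{-j}q,1)$ and $\hat x$ is less than $\arccos\frac1{1+\gamma}\le19\sqrt\epsilon$. No vector $(8^{-j}q,1)$ is that close to $-\hat x$. So the two costs agree outside $\bigcup_{x\in I}\Omega_{j,x}$.

The regions $\Omega_{j,x}$ are pairwise disjoint. Within a level, this holds because the angle between $\hat x$ and $\hat x'$ is at least $|x-x'|/5\ge40\sqrt\epsilon$. Across levels, it holds because $8^j/2<|q|<3\cdot8^j$ on $\Omega_{j,x}$.

Let $k$ be the number of points at levels $j$ and above. These points have the largest values of $g_j$, so
$$\mathrm{Top}_k(g_j)\le\sum_{i\ge j}3\cdot8^{i-j}m\mu_i\le6m\mu_j.$$
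If $I$ contains at least $m/4$ sites selected at level $j$, then
$$\mathrm{Top}_k(g_{j,I})\ge\mathrm{Top}_k(g_j)+\gamma m\mu_j/4\ge(1+5\epsilon)\,\mathrm{Top}_k(g_j).\tag{6}$$

For (a), a coreset with fewer than $Lm/2$ points misses, at some level $j$, the regions of at least $m/2$ selected sites. Let $I$ be these sites. Then $g_j$ and $g_{j,I}$ agree on the coreset, so by (6) it cannot approximate both.

For (b), the Gilbert–Varshamov bound gives $2^{\Omega(Lm)}$ datasets, any two of which differ in at least $Lm/4$ selections. Take two of them. At some level $j$, the set $I$ of sites selected by the first but not the second has size at least $m/4$. Inequality (6) holds for the first dataset, while the two costs agree on the second. Since $1+5\epsilon>\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$, the two datasets need different encodings. ∎

By Corollary III.1, part (a) applies to $(\epsilon/2)$-brackets. So for small $\epsilon$ and $n\ge m$, Theorem III.1 is optimal up to its absolute constants. In particular, the exponential dependence on $d$ and the logarithmic dependence on $n$ are both unavoidable, and they multiply.

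## VI. Conclusion

A single set of centroids, together with a small outward displacement, bounds every convex loss from both sides. The optimal number of centroids is of order $m\log(2+n/m)$ with $m=(\Theta(1)/\epsilon)^{d/2}$. This settles the cost of a robust coreset for convex learning, with no assumption on the scale or conditioning of the data. It remains open whether the optimal size itself can be attained in polynomial time.

## Appendix A: Proofs

### A.1. Proof of Lemma III.1

Fix $p_0\in P$ and put $T=2\operatorname{diam}B$. Let $Z$ be the set of pairs $(f,t)$ such that:

- $f$ is convex and 1-Lipschitz on $B$, with $f(p_0)=0$;
- $t\in[0,T]^P$ and $t_p+t_{p'}\ge c_f(p,p')$ for all $p,p'$.

The set $Z$ is convex because $c_f$ is linear in $f$. It is compact in the uniform norm by the Arzelà–Ascoli theorem.

Given $t$, put $\tau_0=\eta+W^{-1}\sum_pw_pt_p$ and $\tau_p=t_p+\tau_0$. Then (i) holds at every point of $Z$. Define
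$$\psi\big((f,t),(g,t')\big)=\sum_pw_p\Big(\operatorname*{avg}_{z\in M_f(p,\tau_p)}D_g(p,z)-2t'_p\Big).$$
This is affine in $(g,t')$.

To check continuity in $(f,t)$, change $f$ and $t$ by at most $\xi$ uniformly. Then $D_f$ and $\tau_p$ each change by at most $2\xi$. Since $\tau_p\ge\eta$, convexity shows that each of the old and new bodies $M_f(p,\tau_p)$ lies in the dilate of the other by $1+4\xi/\eta$. Hence the averages vary continuously.

On the diagonal, $\psi\le\sum_pw_p(\tau_p-2t_p)=\eta W$. By (T1), some $(f,t)$ satisfies $\psi((f,t),\cdot)\le\eta W$ on all of $Z$.

Given $g$, subtract the constant $g(p_0)$ and choose $t'$ attaining $\beta(g)$. Since $c_g\le T$, we may take $t'\le T$. Then $(g,t')\in Z$, which gives (ii). ∎

### A.2. Proof of Lemma III.2

We first recall a standard estimate (see [18]). Let $\pi=\pi^*e^{-G}$ be a compactly supported log-concave probability density that attains its maximum $\pi^*$ at $q_0$. For $0<\lambda<1$, convexity gives $G(q_0+\lambda(q-q_0))\le\lambda G(q)$. Integration yields $\mathbb E_\pi e^{(1-\lambda)G}\le\lambda^{-d}$. Taking $\lambda=1/2$, and then $\lambda\to1$ with Jensen's inequality, we get
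$$\mathbb E_\pi e^{G/2}\le2^d,\qquad G(\text{mean of }\pi)\le\mathbb E_\pi G\le d.\tag{7}$$

**Step 1: an exponential family.** Put $F=(d/\tau)f$ and $\Lambda(\theta)=\ln\int_Be^{\langle\theta,q\rangle-F(q)}dq$. Each $p\in P'$ is interior to $B$, so $\Lambda(\theta)-\langle\theta,p\rangle$ is coercive and has a minimizer $\theta_p$. The density
$$\pi_p(q)=e^{\langle\theta_p,q\rangle-F(q)-\Lambda(\theta_p)}=\pi_p^*e^{-G_p(q)}\qquad(q\in B)$$
then has mean $p$. The relative entropy of $\pi_p$ with respect to $\pi_{p'}$ is
$$I(p,p')=\langle\theta_p-\theta_{p'},p\rangle-\Lambda(\theta_p)+\Lambda(\theta_{p'})\ge0.$$

By (7), $G_p(r(p,p'))-G_p(p)\ge-d$. Equivalently,
$$\epsilon\langle\theta_p,p-p'\rangle\le F(r(p,p'))-F(p)+d.$$
Add the same inequality with $p$ and $p'$ exchanged, and use $c_F\le2d$. This gives
$$I(p,p')+I(p',p)=\langle\theta_p-\theta_{p'},p-p'\rangle\le K:=4d/\epsilon.\tag{8}$$

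**Step 2: grouping.** For any four points of $P'$,
$$\langle\theta_{p_3}-\theta_{p_4},p_1-p_2\rangle=I(p_1,p_4)-I(p_1,p_3)+I(p_2,p_3)-I(p_2,p_4).$$
By (8), this has absolute value at most $2K$.

Let $A=\operatorname{conv}(P'-P')$, and let $\vartheta_p$ be the restriction of the functional $\theta_p/(2K)$ to the span of $A$. All differences $\vartheta_p-\vartheta_{p'}$ lie in $A^\circ$. Apply (T2) within this span, and use coordinates in which the ellipsoid is the unit ball. Then $P'$ splits into $C^d$ classes, in each of which the points $p$ lie in a unit ball and so do the vectors $\vartheta_p$.

Following the idea of Bronshtein and Ivanov [7], we discretize the sums $p+\vartheta_p$. Within a class they lie in a ball of radius 2, which is covered by $(5/\sqrt\epsilon)^d$ balls of radius $\sqrt\epsilon$. If two sums lie in the same small ball, then
$$4\langle\vartheta_p-\vartheta_{p'},p-p'\rangle\le|p+\vartheta_p-p'-\vartheta_{p'}|^2\le4\epsilon.$$
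We have thus divided $P'$ into $(C/\epsilon)^{d/2}$ groups, within each of which $I(p,p')\le2K\epsilon=8d$.

**Step 3: one body per group.** Fix a member $o$ of a group, and put $U=\{q\in B:G_o(q)\le38d\}$. Since $\pi_o$ integrates to 1,
$$\operatorname{vol}U\le e^{38d}/\pi_o^*.\tag{9}$$

Let $p$ belong to the group. The variational inequality for relative entropy and (7) give
$$G_o(p)\le\mathbb E_{\pi_p}G_o\le2\big(I(p,o)+\ln\mathbb E_{\pi_o}e^{G_o/2}\big)\le18d.$$
Write $M=M_f(p,\tau)$, which is the set where $D_F(p,\cdot)\le d$. The function $G_o-F$ is affine, so for $z\in M$,
$$G_o(p+z)+G_o(p-z)=2G_o(p)+2D_F(p,z)\le38d.$$
As $G_o\ge0$, this shows that $p+M\subseteq U$. Furthermore,
$$\ln\pi_p^*=\mathbb E_{\pi_p}G_p+I(p,o)+\mathbb E_{\pi_p}\ln\pi_o\le9d+\ln\pi_o^*.\tag{10}$$

**Step 4: the volume of $M$.** This step is a functional analogue of an inequality of Milman and Pajor [19]. Let $\tilde\pi$ be the density of the midpoint of two independent samples from $\pi_p$. It is log-concave with mean $p$, and convexity gives $\mathbb E_{\tilde\pi}G_p\le d$. By (7) and Jensen's inequality,
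$$\tilde\pi(p)\ge e^{-d}\max\tilde\pi\ge e^{-d}\int\tilde\pi\,\pi_p\ge e^{-2d}\pi_p^*.$$

For an upper bound, set $D_F(p,z)=\infty$ unless $p\pm z\in B$. Then
$$\tilde\pi(p)=2^d\int\pi_p(p+z)\pi_p(p-z)\,dz\le2^d(\pi_p^*)^2\int e^{-2D_F(p,z)}dz.$$
By convexity, $\{z:2D_F(p,z)\le t\}\subseteq\max(1,t/(2d))\,M$. Hence the last integral is at most
$$\operatorname{vol}M\int_0^\infty e^{-t}\max\Big(1,\frac t{2d}\Big)^ddt\le\Big(1+\frac{d!}{(2d)^d}\Big)\operatorname{vol}M\le2\operatorname{vol}M.$$
Comparing the two bounds on $\tilde\pi(p)$ gives $\operatorname{vol}M\ge e^{-4d}/\pi_p^*$. With (9) and (10), we obtain $\operatorname{vol}M\ge e^{-51d}\operatorname{vol}U$. ∎

### A.3. Proof of Lemma III.3

We find an open polytope inside $L$, so we may assume that $L$ is closed. The function $x\mapsto\operatorname{vol}(L\cap(2x-L))$ vanishes outside $L$ and has integral $2^{-d}(\operatorname{vol}L)^2$. By this classical averaging argument, $L$ contains a body $x+L'$ with $L'$ symmetric and $\operatorname{vol}L'\ge2^{-d}\operatorname{vol}L$.

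Let $\|\cdot\|$ be the norm with unit ball $L'$. Take a $\frac12$-net $\{y_i\}$ of the dual unit ball with at most $5^d$ points. Then $\|z\|/2\le\max_i|\langle y_i,z\rangle|\le\|z\|$ for all $z$. So the open polytope
$$x+\{z:\max_i|\langle y_i,z\rangle|<1/2\}$$
lies in the interior of $L$ and has volume at least $(\kappa/4)^d\operatorname{vol}U$.

Apply (T3) to the uniform measure on $U$, with $k=2\cdot5^d$ and $\delta=(\kappa/4)^d$. The resulting net meets every such polytope and has at most $(C/\kappa)^{2d}$ points. ∎

### A.4. Proof of Lemma III.4

Suppose that the system is feasible. Put $u_q=\sum_px_{pq}$, discard each $q$ with $u_q=0$, and define
$$a_q=\frac1{u_q}\sum_{p,p'}y_{qpp'}\,p,\qquad b_q=\frac1{u_q}\sum_{p,p'}y_{qpp'}\,p'.$$
By (3), these are convex combinations and $q=a_q+\epsilon(a_q-b_q)$. By (4), each family consists of the centroids of a soft clustering of $P$. Jensen's inequality gives $S^-\preceq P$ and $S^0\preceq P$. Applied to (2), it gives $P\preceq S^+$.

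For the subset, consider multipliers $\lambda_p\ge0$ that satisfy, for every $q$,
$$\sum_p\lambda_px_{pq}=u_q,\qquad\sum_{p,p'}\lambda_py_{qpp'}\,(1,p)=u_q\,(1,a_q).$$
These are at most $(d+2)|Q|$ equations, and $\lambda\equiv1$ solves them. So some solution has at most that many nonzero entries. Give $p$ the weight $\lambda_pw_p$. The same applications of Jensen's inequality show that $S^-\preceq S\preceq S^+$.

Now suppose that the system is infeasible. Farkas' lemma gives affine functions $\ell_p,\phi_q$ and numbers $\sigma_p,\sigma'_p$ such that, for all $p,p',q$,
$$\ell_p(q)\le\phi_q(q),\qquad\phi_q(r(p,p'))\le\sigma_p+\sigma'_{p'},$$
and $\sum_pw_p\ell_p(p)>\sum_pw_p(\sigma_p+\sigma'_p)$.

Let $f=\max_q\phi_q$ and $t_p=\sigma_p+\sigma'_p-f(p)$. Then $\ell_p\le f$ on $Q$, and $t_p+t_{p'}\ge c_f(p,p')$. Taking $p'=p$ shows that $t_p\ge0$. Hence $\beta(f)\le\sum_pw_pt_p<\sum_pw_p\gamma_p$. ∎

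## Appendix B: Analysis of Algorithm 1

Put $s=8d$.

**The grid contains an $s$-affordable set of size at most $N^*$.** Fix a convex $f$ and a point $p\in P$. Let $\bar c$ be the maximum of $c_f$, so that $\bar c\le\beta(f)/w_{\min}$. Subtracting an affine function changes neither $c_f$ nor $D_f$, so assume $f\ge0=f(p)$.

For $p'\in P$, convexity gives $f(r(p',p))\ge(1+\epsilon)f(p')$, and hence $f(p')\le\bar c/\epsilon$. The definition of $c_f$ then gives $f(r(p',p''))\le3\bar c/\epsilon$ for all $p',p''\in P$. The convex hull of the points $r(p',p'')$ contains $p+\epsilon(\operatorname{conv}P-\operatorname{conv}P)$, and therefore contains $p+[-\epsilon/d,\epsilon/d]^d$. Scaling by $\epsilon/(3n)$ shows that
$$D_f(p,z)\le\bar c/n\le\beta(f)/W\qquad\text{whenever }|z|_\infty\le\epsilon^2/(3dn).\tag{11}$$

Take a $2s$-affordable set from Lemma III.5, and replace each point $q$ by the corners $q'$ of its grid cell. Call the result $Q^*$. The grid spacing allows us to apply (11) to $z=2s(q'-q)$, so
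$$D_f(p,s(q'-p))\le\tfrac12D_f(p,2s(q-p))+\beta(f)/(2W).$$
Each $q$ lies in the convex hull of its corners. Thus $Q^*\subseteq\Gamma$ is $s$-affordable, and $|Q^*|\le N^*$.

**Each round makes progress with probability at least $1/4$.** The sets $R$ are cut out by $O_d(1)$ halfspaces. By (T3), with probability at least $1/2$ the sample $Q$ meets every such set of relative mass above $\delta$. Assume this, and suppose that $\mathrm{LP}(Q)$ is infeasible.

For $q\in R$ we have $D_f(p,q-p)\le\gamma_p/4$. By (1),
$$f(q)\le f(p)+\langle v,q-p\rangle+\gamma_p/2\le\ell_p(q)-\gamma_p/2.$$
By (5), $R$ therefore misses $Q$. So $R$ has relative mass at most $\delta$, and its mass is doubled.

Affordability and (5) give $\sum_pw_ph_s(f,p,Q^*)<\sum_pw_p\max(\gamma_p,0)$. By Markov's inequality, the point drawn in step 3 satisfies $h_s(f,p,Q^*)\le2\gamma_p$ with probability at least $1/2$.

In that case, $p$ is a convex combination of points $q\in Q^*$ with $D_f(p,d(q-p))\le\gamma_p/4$. Each such vector $d(q-p)$ belongs to $Y$, so its coordinates in the basis of maximum volume lie in $[-1,1]$. Hence $q-p\in X$. At least one of these points lies in the closed halfspace of step 5, so $R$ meets $Q^*$.

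Thus, whatever the history, a round terminates or doubles the mass of a point of $Q^*$ with probability at least $1/4$.

**The number of rounds.** Suppose that $t$ rounds pass without termination, and that $k$ of them double a point of $Q^*$. Comparing the heaviest point of $Q^*$ with the total mass gives $2^{k/N^*}\le|\Gamma|(1+\delta)^t$. Hence
$$k\le N^*\log_2|\Gamma|+t/8.$$
By the Chernoff bound, the probability of this event decays exponentially in $t$ once $t\ge16N^*\log_2|\Gamma|$. For fixed $d$, the grid has polynomial size. Each round takes polynomial time, using linear programming and an exhaustive search for the basis. This proves Theorem III.2. ∎
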